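# Unregularized Learning in Arbitrary Zero-Sum Games: Fictitious Play as an Exponentially Slowed Online Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Play and Follow-the-Regularized-Leader with a constant stepsize can have linear regret against an adversary, yet in self-play they solve every finite zero-sum game. We determine how far this phenomenon extends and what it costs. In any bounded zero-sum game, with no finiteness, compactness or continuity assumption, $n2^n$ rounds of Fictitious Play give a duality gap of at most four times the optimal average regret of $n$ rounds of adversarial online prediction, plus $O(1/n)$. Online learnability is also necessary, so it characterizes the uniform convergence of these dynamics.

The exponential slowdown is unavoidable. For bilinear games in Euclidean space of unrestricted dimension, the worst-case regret is exactly $(\pi+o(1))\,T/\ln T$, both for Fictitious Play and for Gradient Descent with a large constant stepsize. We also construct matrix games with $\mathrm{poly}(1/\varepsilon)$ actions and payoffs in $[-1,1]$ on which Fictitious Play meets no ties after its first move and needs $2^{\Omega(\varepsilon^{-2/3})}$ rounds to reach duality gap $\varepsilon$.

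## 1 Introduction

Against an adversary, an online learner needs regularization. Follow-the-Leader can have linear regret with only two actions, and so can Follow-the-Regularized-Leader (FTRL) with a constant stepsize. The prediction problems on which *some* learner succeeds are known exactly. They are those of finite Littlestone dimension or, for real values, finite sequential fat-shattering dimension at every scale (Littlestone, 1988; Rakhlin et al., 2015).

Self-play in a zero-sum game is more forgiving. When both players follow the leader they perform Fictitious Play (FP) (Brown, 1951). FP converges in every finite game (Robinson, 1951) and in every continuous game on compact spaces (Danskin, 1981). Karlin (1959) conjectured that its regret is $O(\sqrt T)$. This holds for diagonal games with fixed tiebreaking (Abernethy et al., 2021). Bailey and Piliouras (2019) proved the same bound for constant-stepsize Gradient Descent (GD) in $2\times2$ games. Lazarsfeld et al. (2025) proved it for symmetric play in weighted Rock-Paper-Scissors, for both FP and large-stepsize GD, and asked for guarantees in other games and for other regularizers.

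In general Karlin's conjecture is false. Daskalakis and Pan (2014) refuted it under adversarial tiebreaking, and Wang (2025) refuted it without ties. Abernethy et al. (2026) found tie-free games with duality gap $\Theta(T^{-1/k})$ for every $k$.

Each of these rates concerns a fixed finite game, with constants that depend on the game. They say little about huge or infinite strategy spaces, where best-response dynamics are often the only practical option. In which zero-sum games can the players do without regularization, and how much time do they lose?

**Our Contributions.** Our upper bounds cover FP with any tiebreaking rule, and FTRL with any bounded regularizer and any constant stepsize, from any initialization.

- (Theorem 1): In every bounded zero-sum game, $O(n2^n)$ rounds of these dynamics give duality gap at most $4\mathfrak R_n+13/n$. Here $\mathfrak R_n$ is the sequential Rademacher complexity of either player's payoff class.
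- (Theorem 2): Approximate leader-following converges uniformly over all subgames of a game *if and only if* the game is online learnable. For games with finitely many payoff values, the same equivalence holds for exact FP.
- (Theorem 3): In Euclidean games, the dimension-free worst-case regret is $(\pi+o(1))\,T/\ln T$. It is attained by tie-free FP and by GD with any stepsize $\eta\ge40$.
- (Theorem 4): On some matrix games with $\mathrm{poly}(1/\varepsilon)$ actions and payoffs in $[-1,1]$, tie-free FP has duality gap at least $\varepsilon$ in each of its first $2^{\Omega(\varepsilon^{-2/3})}$ rounds.

Like Abernethy et al. (2021) and Lazarsfeld et al. (2025), we view regret as an energy. Instead of tracking the trajectory phase by phase, we measure energy growth on all time scales at once. The $\log T$ dyadic scales of a trajectory then act as the rounds of an adversarial online learning problem.

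## 2 Preliminaries

### 2.1 Online Learning in Two-Player Zero-Sum Games

A game is a function $A:X\times Y\to[-1,1]$ on arbitrary nonempty sets. The row player maximizes and the column player minimizes. A *subgame* restricts $A$ to subsets of $X$ and $Y$. Mixed strategies have finite support, and $A$ extends to them bilinearly.

In rounds $t=0,\dots,T-1$ the players choose mixed strategies $p^t,q^t$. The *energy* after $t$ rounds is

$$H_t=\sup_{x\in X}\sum_{s<t}A(x,q^s)-\inf_{y\in Y}\sum_{s<t}A(p^s,y).$$

The sum of the players' regrets is $\mathrm{Reg}(T)=H_T$, and $\mathrm{Reg}(T)/T$ is the duality gap of their time-averaged strategies. Note that $H_t\ge0$ and $|H_{t+1}-H_t|\le2$.

### 2.2 Online Learnable Games

A *tree* of depth $n$ is a sequence of maps $z_i:\{\pm1\}^{i-1}\to Y$ for $1\le i\le n$. With independent uniform signs $\epsilon_i$, the *sequential Rademacher complexity* is

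$$\mathfrak R_n(A)=\sup_z\ \mathbb E\,\sup_{x\in X}\frac1n\sum_{i=1}^n\epsilon_i\,A\big(x,z_i(\epsilon_{<i})\big).$$

The expectation is convex in the label of each node, so allowing mixed strategies as labels does not change the supremum. We write $\mathfrak R_n(-A^\top)$ for the same quantity with the players exchanged.

A tree is *$\gamma$-shattered* if there are thresholds $\theta_i(\epsilon_{<i})$ such that, for every $\epsilon$, some row $x$ satisfies $\epsilon_i\big(A(x,z_i(\epsilon_{<i}))-\theta_i(\epsilon_{<i})\big)\ge\gamma/2$ for all $i$.

**Fact 1** (Rakhlin et al., 2015, Proposition 9 and Theorem 10). *Consider $n$ rounds of adversarial online prediction with absolute loss, competing with the class $\{A(x,\cdot):x\in X\}$. The optimal average regret lies between $\mathfrak R_n(A)$ and $2\mathfrak R_n(A)$. Moreover, $\mathfrak R_n(A)\to0$ if and only if, for every $\gamma>0$, the $\gamma$-shattered trees have bounded depth.*

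We call $A$ *online learnable* if $\mathfrak R_n(A)\to0$. If $A$ is $\pm1$-valued, the largest depth $d$ of a $2$-shattered tree is its *Littlestone dimension*, and $\mathfrak R_n(A)=O(\sqrt{d/n})$ (Alon et al., 2021).

## 3 A Unifying View of Leader-Based Algorithms

### 3.1 Leader Sequences

Define the antisymmetric array

$$W(t,s)=A(p^t,q^s)-A(p^s,q^t).$$

It measures how well the strategies of round $t$ do against those of round $s$.

**Definition 1.** The play is a *$\Delta$-leader sequence* if $\sum_{s<t}W(t,s)\ge H_t-\Delta$ for all $0\le t<T$.

Thus the players together fall at most $\Delta$ short of best responding to the *cumulative* history. The main examples are the following.

- **Fictitious Play.** Each player picks a pure best response to the history. Then $\Delta=0$, for any first move and any tiebreaking rule.
- **FTRL.** Each player maximizes cumulative payoff minus $\phi/\eta$. If $\sup\phi-\inf\phi\le D$, then $\Delta=2D/\eta$. This includes Multiplicative Weights and GD.
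- **Inexact best responses.** If the error against the opponent's *average* strategy tends to zero, then $\Delta=o(T)$.

### 3.2 Bounds on Regret via Energy Growth Across Scales

Suppose the energy grows by $g$ per round. Then the current strategies must beat the average of the last $u$ rounds by about $g$, for every window length $u$. The next lemma adds these constraints over $u$.

For an odd function $K:\mathbb Z\to\mathbb R$, put

$$B_K=\sum_{0\le s,t<T}K(t-s)\,A(p^t,q^s)=\sum_{0\le s<t<T}K(t-s)\,W(t,s).$$

**Lemma 1.** *Let $K$ be odd, with $K(1)\ge K(2)\ge\dots\ge0$ and $\sum_{v\ge1}vK(v)<\infty$. Every $\Delta$-leader sequence satisfies*

$$\mathrm{Reg}(T)\sum_{v\ge1}K(v)\ \le\ B_K+T\Delta K(1)+2\sum_{v\ge1}vK(v).$$

The proof is in Appendix B. We will take $K(v)\approx1/v$. The left side then gains a factor $\log T$, while $B_K$ pairs one player's strategies with a discrete Hilbert transform of the other's.

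## 4 Analysis of Online Learnable Games

### 4.1 Learnability Implies Convergence

**Theorem 1.** *Let $A:X\times Y\to[-1,1]$ be any game and let $n\ge1$. Every $\Delta$-leader sequence of length $T\ge n2^n\max\{1,\lceil\Delta\rceil\}$ satisfies*

$$\frac{\mathrm{Reg}(T)}T\ \le\ 4\min\big\{\mathfrak R_n(A),\,\mathfrak R_n(-A^\top)\big\}+\frac{13}n.$$

**Proof Sketch of Theorem 1.** Cut time into blocks and halve each block $n$ times. Label every resulting interval with the column player's average strategy on it. This gives a tree. A uniformly random round follows a uniformly random path in the tree, and the row strategy of that round is one candidate for the supremum defining $\mathfrak R_n$. Averaging over shifts of the blocks turns this candidate's value into $B_K$, for a kernel with $\sum_{v\ge1}K(v)=n/4$. Lemma 1 then applies after a small correction of the kernel. The full proof is in Appendix C.1.

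Consider a $\pm1$-valued game in which either player's class has Littlestone dimension at most $d$, where $d\ge1$. By Theorem 1, FP reaches duality gap $\varepsilon$ within $2^{O(d/\varepsilon^2)}$ rounds. Assos et al. (2023) obtained an iteration bound of this form, with $d$ the larger of the two dimensions, for a double-oracle method that repeatedly solves auxiliary games. Brown's original dynamics therefore already achieve that bound.

### 4.2 Convergence Implies Learnability

Let $\mathrm{Gap}_A(T,\Delta)$ be the supremum of $\mathrm{Reg}(T)/T$ over all subgames of $A$ and all $\Delta$-leader sequences of length $T$ in them.

**Theorem 2.** *For any game $A:X\times Y\to[-1,1]$, the following are equivalent.*

*(a) $A$ is online learnable.*

*(b) $\mathrm{Gap}_A(T,\Delta(T))\to0$ whenever $\Delta(T)=o(T)$.*

*(c) $\mathrm{Gap}_A(T,\Delta)\to0$ for some constant $\Delta>0$.*

*If $A$ takes finitely many values, these are also equivalent to:*

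*(d) The duality gap of exact FP tends to zero uniformly over all subgames, first moves and tiebreaking rules.*

An unlearnable game contains arbitrarily large approximate copies of the game in which the larger number wins. There, each player can keep naming the next number. Appendix C.2 gives the proof.

**Remark 1.** It is not enough that every subgame has a value. On the positive integers, let $i$ beat $j$ when $j<i\le2j$, and let all other pairs draw. A subgame with a finite side has a value by the minimax theorem. Any other subgame has value $0$, since a uniform mixture of $k$ numbers with consecutive ratios above $2$ loses with probability at most $1/k$. Yet $t+1$ is a best response to the history $1,\dots,t$, with score $\lceil t/2\rceil$. So FP can have $\mathrm{Reg}(T)\ge T$ for all $T$.

## 5 Analysis of Fictitious Play and Gradient Descent in Euclidean Games

A game is *Euclidean* if $X$ and $Y$ lie in the unit balls of real Hilbert spaces and $A(x,y)=\langle x,My\rangle$ with $\|M\|\le1$. For closed convex $X$ and $Y$, GD is FTRL with half the squared distance to the initial point as regularizer:

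$$x^t=\Pi_X\Big(x^0+\eta\sum_{s<t}My^s\Big),\qquad y^t=\Pi_Y\Big(y^0-\eta\sum_{s<t}M^\top x^s\Big).$$

Here $\Pi$ is Euclidean projection. GD generates a $(4/\eta)$-leader sequence.

**Theorem 3.** *Let $T\to\infty$.*

*(a) For fixed $\Delta$, every $\Delta$-leader sequence in every Euclidean game has $\mathrm{Reg}(T)\le(\pi+o(1))\,T/\ln T$. The $o(1)$ term depends only on $T$ and $\Delta$.*

*(b) For each large $T$ there are a finite-dimensional symmetric Euclidean game and a common initial point with the following property. FP has unique best responses in rounds $1,\dots,T$, GD with any $\eta\ge40$ has the same iterates, and $\mathrm{Reg}(t)\ge(\pi-o(1))\,t/\ln T$ for all $t\le T$.*

The constant $\pi$ comes from Hilbert's inequality. The matching game is built from rotations at all frequencies between about $1/T$ and $1$. Both parts are proved in Appendix D.

With a stepsize tuned to the horizon, GD reaches duality gap $\varepsilon$ in any Euclidean game within $O(\varepsilon^{-2})$ rounds. By Theorem 3, FP and large-stepsize GD need $e^{(\pi+o(1))/\varepsilon}$ rounds in the worst case.

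## 6 Analysis of Fictitious Play on Small Matrix Games

The game in Theorem 3(b) uses a new strategy in every round. Exponential time is also needed when there are few strategies.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for every $0<\varepsilon<c$. There is a skew-symmetric matrix $A\in[-1,1]^{N\times N}$ with $N\le\varepsilon^{-C}$ on which FP, started by both players at the first action, has unique best responses and satisfies*

$$\frac{\mathrm{Reg}(t)}t\ge\varepsilon\qquad\text{for all }1\le t\le2^{c\,\varepsilon^{-2/3}}.$$

**Proof Sketch of Theorem 4.** The construction, given in Appendix E, has four steps.

**(i) A counter that gains energy.** We build a system of $O(n)$ auxiliary players who move in turn and run an $n$-digit binary counter. Each digit passes its gain to the next slower digit, so the system gains one unit per increment and never slows down. Routing all interactions through mutually unbiased bases makes every payoff $O(n^{-1/2})$.

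**(ii) Removing ties.** The counter relies on ties being broken in a prescribed way. That rule is computed by a small circuit, which we build into the payoffs at a negligible scale.

**(iii) Passing to a symmetric game.** A cyclic tournament on the auxiliary players makes FP visit them in turn. After payoffs are normalized, the energy grows by $\Omega(n^{-3/2})$ per round.

**(iv) Starting from zero.** The counter needs exponentially large initial scores. We chain copies of roughly doubling length, each of which prepares the scores of the next.

## 7 Discussion and Future Work

In zero-sum self-play, regularization affects the speed of learning but is not needed for any online learnable game. The price of dropping it is exponential, and in the Euclidean case Theorem 3 identifies that price up to lower-order terms in the exponent.

Our lower bounds use games that depend on the horizon or the target accuracy. The GD lower bound covers only $\eta\ge40$, and we expect the constant $\pi$ to be correct for every fixed stepsize. For the games of Theorem 4 we have $\mathfrak R_n\le\sqrt{2\ln N/n}$, so Theorem 1 confirms that the number of rounds is $\exp(\varepsilon^{-\Theta(1)})$, but the two exponents proved here do not match. Finally, Theorem 4 uses exponentially small margins. It would be interesting to have a comparable lower bound for Multiplicative Weights with stepsize $1$.

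## Appendix A. Additional Related Work

**Infinite Games and Oracles.** Hanneke et al. (2021) and Daskalakis and Golowich (2022) relate sequential dimensions to the minimax theorem and to learning in infinite games. Assos et al. (2023) is the closest work to Theorem 1. Hazan and Koren (2016) prove lower bounds for general algorithms with best-response oracles. In a fixed finite game, convergence under vanishing best-response errors is known without a rate (Leslie and Collins, 2006).

**Lower Bounds.** The constructions of Daskalakis and Pan (2014), Wang (2025) and Abernethy et al. (2026) repeatedly reset an inner trajectory. The last two also install initial scores with a setup action. Our counter and our chaining lemma build on these ideas. Exponential lower bounds for FP in potential games are due to Panageas et al. (2023).

**Tools.** Averaging dyadic operators to recover the Hilbert transform is an idea of Petermichl (2000). The extraction of an order from a shattered tree follows Hodges (1981) and Alon et al. (2019); see Daskalakis and Golowich (2022) for real-valued classes. Theorem 3(b) is related to the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). Erasing a circuit's gates in reverse order is due to Bennett (1973).

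## Appendix B. Proof of Lemma 1

Set $H_r=0$ for $r\le0$. Testing the definition of $H_r$ with $(p^t,q^t)$ gives $H_r\ge\sum_{0\le s<r}W(t,s)$. Combining this with Definition 1, for $u\ge1$ and $0\le t<T$,

$$H_t-H_{t-u}\le\Delta+\sum_{\max(0,t-u)\le s<t}W(t,s).$$

Sum over $t$. The left side telescopes to $\sum_{k=1}^uH_{T-k}$, and $H_{T-k}\ge H_T-2k$. Hence

$$uH_T\le\sum_{\substack{0\le s<t<T\\ t-s\le u}}W(t,s)+T\Delta+u(u+1).$$

Multiply by $w_u=K(u)-K(u+1)\ge0$ and sum over $u\ge1$. The lemma follows from

$$\sum_{u\ge v}w_u=K(v),\qquad\sum_{u\ge1}uw_u=\sum_{v\ge1}K(v),\qquad\sum_{u\ge1}u(u+1)w_u=2\sum_{v\ge1}vK(v).\qquad\blacksquare$$

## Appendix C. Convergence in Online Learnable Games

### C.1 Proof of Theorem 1

Exchanging the players leaves $W$ and $H$ unchanged, so it suffices to prove the bound with $\mathfrak R_n=\mathfrak R_n(A)$. Let $b=\max\{1,\lceil\Delta\rceil\}$, $\ell_j=2^jb$ and $L=\ell_n$. Define odd functions by

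$$\kappa_j(v)=\frac{\max\{0,\min(v,\ell_j-v)\}}{\ell_j^2}\quad(v\ge0),\qquad K_0=\sum_{j=1}^n\kappa_j.$$

Then $\sum_{v\ge1}\kappa_j(v)=1/4$ and $\sum_{v\ge1}v\kappa_j(v)=\ell_j/8$.

**Step 1: Bounding regret by $B_{K_0}$.** On $[0,b]$ the function $K_0$ is linear, with slope at most $1/(3b^2)$. On $[\ell_i/2,\ell_i]$ its slope is $-\ell_i^{-2}+\sum_{j>i}\ell_j^{-2}<0$. It vanishes beyond $L$.

Therefore $K(v)=K_0(\max\{v,b\})$ is nonincreasing on $v\ge1$, and $K\ge K_0$ there. Extend $K$ to an odd function. We have

$$K(1)\le\frac1{3b},\qquad\sum_{v\ge1}(K-K_0)(v)\le\frac16,\qquad\sum_{v\ge1}vK(v)\le\frac{L-b}4+\frac b6\le\frac L4.$$

Since $|W|\le2$, also $B_K\le B_{K_0}+T/3$. Lemma 1 gives

$$\frac n4\,\mathrm{Reg}(T)\le B_{K_0}+\frac{2T}3+\frac L2.\tag{1}$$

**Step 2: Bounding $B_{K_0}$ by $\mathfrak R_n$.** Partition $\mathbb Z$ into blocks of length $L$ with a uniformly random shift, and halve each block $n$ times. Let $I_j(t)$ be the resulting interval of length $\ell_j$ containing $t$. Let $\epsilon_j(t)=+1$ if $t$ lies in its right half, and $\epsilon_j(t)=-1$ otherwise.

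The position of $t$ in $I_j(t)$ is uniform on $\{0,\dots,\ell_j-1\}$. For $v\ge0$, we have $t-v\in I_j(t)$ exactly when this position is at least $v$. Counting signs, and reflecting when $s>t$, gives

$$\mathbb E\big[\epsilon_j(t)\,\mathbf 1\{s\in I_j(t)\}\big]=\ell_j\,\kappa_j(t-s).$$

With $q_I=|I|^{-1}\sum_{s\in I\cap[0,T)}q^s$, it follows that

$$B_{K_0}=\mathbb E\sum_{t=0}^{T-1}\sum_{j=1}^n\epsilon_j(t)\,A\big(p^t,q_{I_j(t)}\big).$$

Fix the shift and a block contained in $[0,T)$. For $t$ uniform in this block, the signs $\epsilon_n(t),\dots,\epsilon_1(t)$ are independent and uniform. The interval $I_j(t)$ is determined by $\epsilon_n(t),\dots,\epsilon_{j+1}(t)$. So the mixed strategies $q_I$ label a tree of depth $n$. Replacing $p^t$ by a supremum over rows shows that the block contributes at most $Ln\mathfrak R_n$.

At most $2L$ rounds lie outside such blocks, and each contributes at most $n$. Hence $B_{K_0}\le Tn\mathfrak R_n+2nL$. Substituting in (1) and using $T\ge nL$,

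$$\frac{\mathrm{Reg}(T)}T\le4\mathfrak R_n+\frac{8L}T+\frac8{3n}+\frac{2L}{nT}\le4\mathfrak R_n+\frac{13}n.\qquad\blacksquare$$

### C.2 Proof of Theorem 2

Passing to a subgame does not increase $\mathfrak R_n$. If $\Delta(T)=o(T)$, then for each fixed $n$ Theorem 1 applies to all large $T$. So (a) implies (b), and (b) clearly implies (c) and (d).

Suppose (a) fails. By Fact 1, for some $\gamma>0$ there are $\gamma$-shattered trees of arbitrarily large depth. Fix $T\ge2$ and $0<\delta\le\gamma/8$. Partition $[-1,1]$ into $k$ intervals of length at most $\delta$, called *colors*.

**Monochromatic subtrees.** A *subtree* of depth $d$ consists of a node together with a subtree of depth $d-1$ inside each of its two branches. Subtrees of shattered trees are shattered.

A $k$-colored tree of depth $d_1+\dots+d_k$ contains, for some $i$, a subtree of color $i$ and depth $d_i$. This is trivial if some $d_i=0$. Otherwise, if the root has color $i$, apply induction to both branches with $d_i$ reduced by one. Either one branch supplies another color, or both supply color $i$ and we attach the root.

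**Extracting an order.** Start with a very deep tree and a set of rows that shatters it. At step $i$, choose any current row $x_i$, and color each node labeled $y$ by the color of $A(x_i,y)$. Pass to a deep monochromatic subtree, with root label $y_i$ and root threshold $\theta$.

The current rows with $A(x,y_i)\ge\theta+\gamma/2$ shatter its right branch. Those with $A(x,y_i)\le\theta-\gamma/2$ shatter its left branch. In one of these two sets, every row satisfies $|A(x,y_i)-A(x_i,y_i)|\ge\gamma/2$. Continue with that set and that branch.

This produces arbitrarily long sequences such that:

- $A(x_i,y_j)$ has the color of $A(x_i,y_i)$ whenever $i\le j$;
- $|A(x_i,y_j)-A(x_j,y_j)|\ge\gamma/2$ whenever $i>j$.

By the pigeonhole principle and Ramsey's theorem, we can keep $T$ indices, renamed $0,\dots,T-1$, so that all entries with $i\le j$ share one color and all entries with $i>j$ share another. These two intervals are at distance at least $\gamma/2-2\delta\ge\gamma/4$. Reversing the order if necessary, the entries with $i>j$ lie in the higher interval and those with $i<j$ lie in the lower one. The diagonal lies in one of the two.

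**A slow leader sequence.** In this subgame, play $(x_t,y_t)$ in round $t$. For $s<t$, the payoff $A(x_t,y_s)$ is within $\delta$ of the largest entry, and $A(x_s,y_t)$ is within $\delta$ of the smallest. The play is therefore a $2\delta T$-leader sequence, and

$$\mathrm{Reg}(T)\ge\sum_{s<T}W(T-1,s)\ge(T-1)\gamma/4.$$

Since $\delta$ is arbitrary, $\mathrm{Gap}_A(T,\Delta)\ge\gamma/8$ for all $T\ge2$ and $\Delta>0$. So (c) fails. If $A$ takes finitely many values, choose $\delta$ smaller than their spacing. The play is then exact FP, so (d) fails. $\blacksquare$

## Appendix D. Proof of Theorem 3

### D.1 Upper Bound

Let $T$ be large, and put $\lambda=\ln T$, $r_0=1-\frac1{(1+\Delta)\lambda}$ and $r_1=1-\lambda/T$. Let $K$ be odd, with $K(v)=\int_{r_0}^{r_1}z^{v-1}\,dz$ for $v\ge1$. This is decreasing in $v$, and

$$\sum_{v\ge1}K(v)=\ln\frac T{(1+\Delta)\lambda^2},\qquad\Delta K(1)\le\frac1\lambda,\qquad\sum_{v\ge1}vK(v)\le\frac T\lambda.$$

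For $0<\theta<\pi$,

$$0\le\sum_{v\ge1}K(v)\sin v\theta=\int_{r_0}^{r_1}\frac{\sin\theta\,dz}{1-2z\cos\theta+z^2}\le\int_0^1\frac{\sin\theta\,dz}{1-2z\cos\theta+z^2}=\frac{\pi-\theta}2.$$

So the Fourier transform of $K$ is bounded in absolute value by $\pi$. By Parseval's identity, convolution with $K$ has norm at most $\pi$ on square-summable sequences with values in a Hilbert space.

Identify each mixed strategy with its mean. The sequences $(p^t)$ and $(Mq^t)$ have norm at most $\sqrt T$, so $B_K\le\pi T$. Lemma 1 gives

$$\mathrm{Reg}(T)\le\frac{(\pi+3/\lambda)\,T}{\ln T-\ln\big((1+\Delta)\lambda^2\big)}.\qquad\blacksquare$$

### D.2 Lower Bound

**The game.** Let $r=1-1/(T\ln T)$, so that $r^T\ge1-1/\ln T\ge1/2$. Let $w$ be odd, with $w(v)=r^v+1/v$ for $v\ge1$. On $(0,\pi)$ define

$$f(\theta)=\sum_{v\ge1}w(v)\sin v\theta=\frac{r\sin\theta}{1-2r\cos\theta+r^2}+\frac{\pi-\theta}2.$$

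The first term is at most $\frac12\cot\frac\theta2\le\frac1\theta$, and the second is at most $\frac{\pi^2}{8\theta}$. Hence $0\le f(\theta)\le3/\theta$. Also

$$Z:=\int_0^\pi f=\ln\frac{1+r}{1-r}+\frac{\pi^2}4=(1+o(1))\ln T.$$

Let $\mu$ be the probability measure with density $f/Z$, and regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Multiplication by $\mathrm i$ is a skew-adjoint operator $M$ of norm one. The unit vectors $u_m=e^{\mathrm im\theta}$ satisfy

$$\langle u_m,Mu_s\rangle=\int\sin\big((m-s)\theta\big)\,d\mu=\frac\pi{2Z}\,w(m-s).$$

Take $X=Y=\mathrm{conv}\{u_0,\dots,u_T\}$ and start both players at $u_0$. Compressing $M$ to the span of $X$ makes the game finite-dimensional without changing either algorithm. We show by induction that both algorithms play $u_t$ in round $t$.

**Fictitious Play.** Fix $1\le t\le T$. Against $u_0,\dots,u_{t-1}$, the vertex $u_m$ has score $F(m)=\frac\pi{2Z}\sum_{s<t}w(m-s)$. For $m\ne t$, put $k=|m-t|$, $h=\min\{t,k\}$ and $S_h=\sum_{v=1}^h1/v$. If $m>t$, then

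$$\frac{2Z}\pi\big(F(t)-F(m)\big)\ge\sum_{v=1}^t\Big(\frac1v-\frac1{v+k}\Big)\ge\frac{S_h}2.$$

If $m<t$, the same quantity is at least $\sum_{v=m+1}^tw(v)\ge k/2\ge S_h/2$. In both cases

$$F(t)-F(m)\ge\frac{\pi S_h}{4Z}>0,\tag{2}$$

so $u_t$ is the unique best response.

**Gradient Descent.** The projection of $u_0+\eta\sum_{s<t}Mu_s$ onto $X$ equals $u_t$ if and only if

$$\langle u_0-u_t,\,u_m-u_t\rangle\le\eta\big(F(t)-F(m)\big)\quad\text{for all }m\ne t.$$

Pointwise, $|u_0-u_t|\,|u_m-u_t|\le2\min\{2,h\theta\}$. The left side is therefore at most

$$\frac6Z\int_0^\pi\min\{2,h\theta\}\,\frac{d\theta}\theta=\frac{12}Z\Big(1+\ln\frac{\pi h}2\Big)\le\frac{30S_h}Z.$$

By (2), the condition holds for every $\eta\ge40$.

Finally, by symmetry $\mathrm{Reg}(t)=2F(t)\ge\pi t\,r^T/Z=(\pi-o(1))\,t/\ln T$. $\blacksquare$

## Appendix E. Exponential Lower Bound for Matrix Games

We first work with an auxiliary model. A *relay* has an ordered list of players with disjoint finite action sets. It also has initial scores $b$ and a skew-symmetric payoff matrix $\omega$ on the union of these sets, which vanishes between actions of the same player.

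In each *sweep* $t=0,1,\dots$ the players move once each, in order. The *score* of an action $a$ is $b(a)$ plus the sum of $\omega(a,a')$ over all earlier moves $a'$. A *schedule* prescribes all moves. It is *weak* if each move has maximal score among that player's actions when it is made. It is *strict* if each move is the unique such maximizer.

Throughout, $n$ is a large power of $4$, and sweeps range over $0\le t<2^{n-1}$.

### E.1 A Counter That Gains Energy

**Lemma 2.** *There is a relay with $6n+1$ players, $\mathrm{poly}(n)$ actions and $|\omega|\le2n^{-1/2}$ that has a weak schedule computable from $t$ in time $\mathrm{poly}(n)$. In sweep $t$, one fixed player moves with score $t$, and all others move with score $0$.*

**Proof.** In $\mathbb R^4$, the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even number of minus signs form an orthonormal basis up to sign. So do those with an odd number. Tensor powers give orthonormal bases $(f_i)$ and $(f'_i)$ of $\mathbb R^n$. Among these two bases and the standard basis $e_0,\dots,e_{n-1}$, vectors from different bases have inner product $\pm n^{-1/2}$.

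*Digit players.* Let $\sigma_j(t)=(-1)^{\lfloor t/2^j\rfloor}$, and note that $\sigma_{n-1}(t)=1$ in every sweep. There are $n+1$ digit players. Each of their actions $a$ carries two vectors $u(a),v(a)\in\mathbb R^n$:

| Player | Actions | $u(a)$ | $v(a)$ | Scheduled action |
|---|---|---|---|---|
| $0$ | $\beta\in\{\pm1\}$ | $\beta e_0$ | $0$ | $\sigma_0(t)$ |
| $1\le j<n$ | $(\alpha,\beta)\in\{\pm1\}^2$ | $\beta e_j$ | $\alpha\beta e_j-\alpha e_{j-1}$ | $(\sigma_{j-1}(t),\sigma_j(t))$ |
| $n$ | one action | $0$ | $-e_{n-1}$ | that action |

Let $U(t)$ and $V(t)$ be the sums of $u$ and $v$ over the digit actions scheduled in sweep $t$. Their coordinates are $U_j=\sigma_j$, $V_0=-\sigma_0$, and $V_j=\sigma_{j-1}\sigma_j-\sigma_j$ for $j\ge1$.

*Carriers.* Let $\mathcal C=n^{-1/2}\mathbb Z\cap[-1,1]$. There are $2n$ *early carriers*, whose actions are the vectors $p=cf_i$ with $c\in\mathcal C$. There are $3n$ *late carriers*, whose actions are the vectors $q=cf'_i$ with $c\in\mathcal C$. Early carriers move before the digit players, and late carriers move after them.

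The coordinates of $U(t)$ in the basis $(f_i)$ lie in $n^{-1/2}\mathbb Z$. Their absolute values sum to at most $\sqrt n\,\|U(t)\|_2=n$. Splitting each greedily into pieces of size at most one uses at most $2n$ pieces. Padding with zeros, we can schedule the early carriers so that their vectors sum to $U(t)$. Since $\|V(t)\|_2\le2\sqrt n$, we can likewise make the late carriers' vectors sum to $V(t)$.

*Payoffs.* Set

$$\omega(a,q)=\langle u(a),q\rangle,\qquad\omega(p,a)=\langle p,v(a)\rangle,\qquad\omega(q,p)=\langle q,p\rangle.$$

Extend by skew-symmetry, and set all other payoffs to zero. Then $|\omega|\le2n^{-1/2}$.

Carriers have initial score zero. When an early carrier moves, the vectors $v(a)$ and $q$ played so far have equal sums. When a late carrier moves, so do the vectors $p$ and $u(a)$. Hence all actions of a carrier have score $0$ at its turn. A digit action $a$ has, at its player's turn in sweep $t$, the score

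$$b(a)+\sum_{s<t}\langle u(a),V(s)\rangle-\sum_{s\le t}\langle v(a),U(s)\rangle.\tag{3}$$

*Players $n$ and $0$.* For player $n$ take $b=-1$. Then (3) equals $t$. For player $0$ take $b(+1)=0$ and $b(-1)=-1$. Its two scores are $(0,-1)$ for even $t$ and $(-1,0)$ for odd $t$, as required.

*Players $1\le j<n$.* Let $h=2^{j-1}$, and number the actions $(+,+),(-,+),(+,-),(-,-)$ as $0,1,2,3$. The scheduled action is $a(t)=\lfloor t/h\rfloor\bmod4$. Take

$$b(a)=\alpha-1-4h\,\mathbf 1\{a=2\}.$$

Then (3) equals $z_a(t)+E(a,a(t))$, where $z_a(t)=-4h\,\mathbf 1\{a=2\}+\sum_{s<t}P(a,a(s))$ and

$$P(a,a')=\alpha\alpha'+\beta\beta'(\alpha'-\alpha-1),\qquad E(a,a')=\alpha-1+\alpha\alpha'-\alpha\beta\beta'.$$

As matrices,

$$P=\begin{pmatrix}0&-4&2&2\\0&0&-2&2\\2&2&0&-4\\-2&2&0&0\end{pmatrix},\qquad E=\begin{pmatrix}0&-2&2&0\\-2&0&-4&-2\\2&0&0&-2\\-4&-2&-2&0\end{pmatrix}.$$

Each $z_a$ has period $4h$ and interpolates linearly between the following values:

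| | $t=0$ | $h$ | $2h$ | $3h$ | $4h$ |
|---|---|---|---|---|---|
| $z_0$ | $0$ | $0$ | $-4h$ | $-2h$ | $0$ |
| $z_1$ | $0$ | $0$ | $0$ | $-2h$ | $0$ |
| $z_2$ | $-4h$ | $-2h$ | $0$ | $0$ | $-4h$ |
| $z_3$ | $0$ | $-2h$ | $0$ | $0$ | $0$ |

So $z_a\le0$ always, and the scheduled action has score $0$. The only positive entries of $E$ are $E(0,2)=E(2,0)=2$. Whenever one of them applies, the corresponding $z_a$ is at most $-2h\le-2$. Thus no score exceeds $0$. $\blacksquare$

### E.2 Removing Ties

The binary digits of $t$ can be computed from the top down by the threshold gates

$$d_j=\mathbf 1\Big\{t-\sum_{i>j}2^id_i-2^j+\tfrac12>0\Big\}.$$

A NAND gate is the threshold gate $\mathbf 1\{\frac32-x-x'>0\}$, and polynomial-time computations have polynomial-size NAND circuits. So there is a list of $N_0=\mathrm{poly}(n)$ gates with two properties:

- Each gate tests the sign of an affine form in $t$ and the earlier gates, and this form is never zero on integer inputs.
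- For each action $a$ in Lemma 2, some gate indicates whether $a$ is scheduled in sweep $t$.

**Copies and helpers.** Let $J=2N_0+2$. Replace each player of Lemma 2 by $J$ consecutive copies with the same actions and payoffs, and multiply the initial scores by $J$. This multiplies every score at a player's turn by $J$. Call these the *main* players.

Add a *writer* and an *eraser* for each gate, both with actions $\{0,1\}$ and both scheduled to play the gate's value. Add also a *clock* with one action. Under $(\omega,b)$, these helpers have zero payoffs and zero initial scores. A sweep consists of the writers in order, the main players, the erasers in reverse order, and the clock.

The schedule remains weak. The number of players $m=(6n+2)J-1$ is odd, and $6n\le m/J\le6n+2$.

**Lemma 3.** *This schedule is strict for some relay $(\omega_1,b_1)$ on the same players and actions.*

**Proof.** First ignore skew-symmetry. The *register* of a gate is the number of ones played so far by its writer, minus the number played by its eraser. The registers and the number $t$ of clock moves are linear in the action counts. So any affine function of them can be realized as a score.

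For the writer and the eraser of a gate, give action $0$ the score $0$. Give action $1$ the gate's affine form, evaluated at $t$ and the earlier registers. Give each main action the register of its indicator gate.

By induction over the moves, a register holds its gate's value between the moves of its writer and its eraser, and is zero otherwise. The order of a sweep ensures that each register is read only while it holds this value. So every scheduled move is a unique maximizer.

Now rank the players: the clock, the writer and eraser of the first gate, those of the second gate, and so on, with the main players last. Each player's scores depend only on moves of players of smaller rank. Multiply the payoffs and initial scores of the player of rank $k$ by $\kappa^k$, which preserves its choices. Then add the reverse payoffs required by skew-symmetry.

Over the finite horizon, the reverse payoffs change that player's scores by $O(\kappa^{k+1})$ as $\kappa\to0$. Its margins are at least $\kappa^k/2$. So the schedule is strict for small $\kappa$. $\blacksquare$

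For every $\delta>0$, the schedule is strict for $(\omega^*,b^*)=(\omega+\delta\omega_1,\,b+\delta b_1)$. Index the players by $i=0,\dots,m-1$. Let $D_i=J$ for the $J$ copies of digit player $n$, and $D_i=0$ otherwise. Given any $\xi>0$, we can take $\delta$ so small that player $i$ moves in each sweep $t$ with score within $\xi$ of $D_it$.

### E.3 From the Relay to Fictitious Play

**Definition 2.** A *run* consists of a skew-symmetric matrix $G$, initial scores $b$ and actions $a_0,\dots,a_{\tau-1}$. It has *length* $\tau$, *rate* $g$ and *tolerance* $\xi$ if the *offsets*

$$o_x(a)=b(a)+\sum_{s<x}G(a,a_s)-gx$$

satisfy two conditions:

1. For $0\le x<\tau$, the action $a_x$ uniquely maximizes $o_x$, and $o_x(a_x)\ge-\xi$.
2. For $0\le x\le\tau$, all offsets are at most $\xi$.

Let $g=J^2/m^2$. Call an action *heavy of order $j$* if it is a copy of action $2$ of digit player $j$, where $1\le j<n$.

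**Lemma 4.** *For $1\le\ell\le n-2$ and every $\xi>0$, the moves of sweeps $1,\dots,2^\ell-1$ form a run of rate $g$ and tolerance $\xi$ with $|G|\le7n^{-1/2}$. Its initial scores are $-J2^{j+1}+O(m)$ on heavy actions of order $j$, and $O(m)$ on all other actions, with absolute implied constants. All its heavy actions have order less than $\ell$.*

**Proof.** We may assume $2\xi<g$. Let $\chi$ be the odd function on $\mathbb Z/m\mathbb Z$ that equals $1$ on $1,\dots,(m-1)/2$. For an action $a$ of player $i$ and an action $a'$ of player $i'$, set

$$G(a,a')=\omega^*(a,a')+\frac{D_{i'}-D_i}m+4n^{-1/2}\chi(i-i').$$

The new terms treat all actions of a player equally, so the schedule remains strict. Over a full sweep they add $J^2/m-D_i=gm-D_i$ to the scores of player $i$.

Consequently, we can add a constant of size $O(m)$ to the initial scores of each player so that move number $x=tm+i$ has score within $\xi$ of $gx$. Define offsets by subtracting $gx$ from the scores. At a player's turn, its scheduled action has offset at least $-\xi$, and all its actions have offset at most $\xi$.

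For small $\delta$ we have $|\omega^*|+J/m+g\le3n^{-1/2}$. Follow any action from one turn of its player to the next:

- The player's own move lowers its offset by $g$.
- Each of the next $(m-1)/2$ moves lowers it further.
- Each of the last $(m-1)/2$ moves raises it by at least $n^{-1/2}\ge g$.

The offset is at most $\xi$ at both turns, so strictly between them it is at most $\xi-g<-\xi$.

From the start of sweep $1$ to the start of sweep $2^\ell$, every player is at a turn or between two turns. Throughout this period the scheduled action is therefore the unique maximizer among *all* actions, and no offset exceeds $\xi$.

Take the offsets at the start of sweep $1$ as initial scores. They differ from $J$ times the initial scores of Lemma 2 by $O(m)$. Finally, delete all unused actions. A heavy action of order $j$ is first played in sweep $2^j$, so those that remain have $j<\ell$. $\blacksquare$

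### E.4 Chaining Runs

**Lemma 5.** *Consider runs $0,\dots,k$ on disjoint action sets, with common rate $g>0$, initial scores $b_i$, lengths $\tau_i$ summing to $S$, and tolerance $\xi<g/(4S^3)$. Let run $0$ consist of one action, played once, with $b_0=0$. For each $i\ge1$, assume that the average of $-b_i(a_s)$ over every initial segment of run $i$ is at most $2g\tau_{i-1}$.*

*Then their matrices are the diagonal blocks of a skew-symmetric matrix on which FP, started by both players at the action of run $0$, plays the runs in order. For $1\le t<S$, its best response is unique and $\mathrm{Reg}(t)\ge gt$. The new entries have absolute value at most $2g+\max_{i\ge1}\|b_i\|_\infty/\tau_{i-1}$.*

**Proof.** Let $s_i=\sum_{j<i}\tau_j$, $\theta=g/(2S)$ and $\zeta=\theta/S^2$, so that $2\xi<\zeta$. For $a$ in run $i$ and $a'$ in run $j<i$, set

$$G(a,a')=g-\theta+\mathbf 1\{j=i-1\}\,\frac{b_i(a)+\theta s_i+i\zeta}{\tau_{i-1}}.$$

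The bound on the entries follows from $\theta s_i+i\zeta\le g$. Suppose the runs are played in order from zero scores. We track the offset at time $t$, meaning score minus $gt$, of an action $a$ in run $i$.

*During its run.* At time $s_i$ the offset is $b_i(a)+i\zeta$. For $s_i\le t\le s_{i+1}$, it is therefore the offset of Definition 2 plus $i\zeta$. The prescribed action is the unique leader within run $i$, with offset at least $i\zeta-\xi$.

*Before its run.* Suppose $1\le t<s_i$, so that $i\ge2$. Up to time $s_{i-1}$, the offset is $-\theta t\le-\theta$. It then moves linearly, in $\tau_{i-1}\le S$ steps, to $b_i(a)+i\zeta\le\xi+i\zeta$. At time $t$ it is thus at most $-\theta/S+\xi+i\zeta$. This is less than $-\xi$, because $i\zeta+2\xi<S\zeta=\theta/S$.

*After its run.* At time $s_{i+1}$ the offset is at most $i\zeta+\xi$. Since $s_{i+1}\ge\tau_i$, a move $a'$ of run $i+1$ adds at most $-2g-b_{i+1}(a')/\tau_i$ to it. By hypothesis, these amounts have nonpositive partial sums. Moves of later runs add $-2g+\theta<0$. So the offset stays at most $i\zeta+\xi<(i+1)\zeta-\xi$.

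In every round $1\le t<S$, the prescribed action is therefore the unique best response of both players. By symmetry, $\mathrm{Reg}(t)$ is twice its score, which is at least $2(gt-\xi)\ge gt$. $\blacksquare$

### E.5 Proof of Theorem 4

Let $\mathcal R_\ell$ be the run of Lemma 4, with length $T_\ell=m(2^\ell-1)$. We check that it may follow a run of length $T_{\ell-1}$.

Consider its first $x$ moves. They lie in the sweeps numbered at most $\lceil x/m\rceil$. In any initial interval of sweeps, digit player $j$ plays action $2$ at most a third of the time. So heavy actions of order $j$ occur at most $J(x/m+2)/3$ times.

They do not occur at all unless $x/m>2^j-1\ge2^{j-1}$. Apart from the $O(m)$ terms, their contribution to $-\sum_{s<x}b(a_s)$ is therefore at most

$$\frac{J^2x}m\Big(\frac{2^{j+1}}3+3\Big).$$

Summing over $j<\ell$,

$$-\frac1x\sum_{s<x}b(a_s)\le\frac{J^2}m\Big(\frac23\,2^\ell+3\ell\Big)+O(m).$$

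Lemma 5 requires this to be at most $2gT_{\ell-1}=\frac{J^2}m(2^\ell-2)$. Since $m/J\le6n+2$ and $\ell\le n$, this holds whenever $2^\ell\ge C_0n^2$, for a large absolute constant $C_0$. Let $\ell_0$ be the least such $\ell$. For $\ell\ge\ell_0$, the initial scores of $\mathcal R_\ell$ also satisfy

$$\frac{\|b\|_\infty}{T_{\ell-1}}\le\frac{J2^\ell+O(m)}{m(2^{\ell-1}-1)}=O(1/n).$$

To begin the chain we need a run of length $T_{\ell_0-1}=\mathrm{poly}(n)$ with nonnegative initial scores. Use a fresh action $0,1,2,\dots$ for each move. Set $b(0)=\xi$, $b(i)=0$ for $i>0$, and $G(i,j)=g+\xi\,\mathbf 1\{i=j+1\}$ for $i>j$. At time $x$, action $x$ has offset $\xi$, later actions have offset $0$, and earlier actions have offset at most $\xi-g$. So this is a run of rate $g$ and tolerance $\xi$.

Apply Lemma 5 to the one-action run, this starting run, and disjoint copies of $\mathcal R_{\ell_0},\dots,\mathcal R_{n-2}$. Their lengths and rate do not depend on $\xi$, so we can take $\xi$ as small as the lemma requires.

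The resulting matrix has $\mathrm{poly}(n)$ actions. For large $n$, its entries are bounded by $7n^{-1/2}$ and the total length exceeds $2^n$. Multiply the matrix by $\sqrt n/7$. This puts its entries in $[-1,1]$ and does not change the play. For all $1\le t\le2^n$, the best response is unique and

$$\frac{\mathrm{Reg}(t)}t\ge\frac{\sqrt n}7\cdot\frac{J^2}{m^2}\ge\frac{\sqrt n}{7(6n+2)^2}\ge\frac{n^{-3/2}}{343}.$$

Choosing $n$ to be the largest power of $4$ with $n^{-3/2}\ge343\,\varepsilon$ proves the theorem. $\blacksquare$
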